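# One Antiferromagnetic Edge Makes the Global Bethe Optimum Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ferromagnetic Ising model with consistent external field, the Bethe and mean-field variational problems can be solved globally. Koehler showed that message passing from the all-ones initialization converges to the optimum, and that the optimal value can be computed to error $\epsilon$ in time $\mathrm{poly}(n,\log(1/\epsilon))$. We show that this tractability is destroyed by a single antiferromagnetic edge, of arbitrarily small constant strength, at zero field. It becomes NP-hard to compute the optimal value to high accuracy, and NP-hard to decide whether the optimum has absolute magnetization above $0.99$ or below $0.01$. Sampling from the Gibbs measure of these models remains easy. We also determine the cost of further negative edges. With $k$ of them, the Strong Exponential Time Hypothesis rules out time $\mathrm{poly}(n)\,\epsilon^{-\alpha}$ for every $\alpha<k/2$, while time $\mathrm{poly}(n)\,\epsilon^{-k/2-1-o(1)}$ suffices. For the Bethe approximation, the lower bounds hold even when all edges have the same strength.

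## 1 Introduction

An Ising model is a distribution on $\{\pm1\}^n$ of the form
$$\Pr(X=x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big).$$
Variational methods replace inference in this model by the maximization of a non-convex function, which is usually attempted by belief propagation (BP) or mean-field iteration.

Koehler [Koe19] proved that both algorithms reach the global optimum when $J\ge0$ and $h\ge0$. Besides dimension-free rates for the objective, that paper gives two finer guarantees. The mean-field iterates approach the maximizer at a polynomial rate in $\ell_\infty$ (Section 2.2 there). Also, both optimal values can be computed in time $\mathrm{poly}(n,\log(1/\epsilon))$ (Section 4 there).

General Ising models are hard, but one might expect these guarantees to tolerate a few weak negative couplings, as algorithms for sampling and for ground states do. In this work we show that they do not tolerate even one, and we quantify what each additional one costs.

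### 1.1 Background: the two variational problems

Let $H(x)$ be the entropy of a $\pm1$ random variable with mean $x$. Both approximations maximize over $x\in[-1,1]^n$ a functional
$$\Phi(x)=\sum_i\big(h_ix_i+H(x_i)\big)+\sum_{i<j}\psi(J_{ij};x_i,x_j),$$
where
$$\psi_{MF}(J;x,y)=Jxy,\qquad \psi_{Bethe}(J;x,y)=\max_P\big[J\,\mathbb E_P[XY]-I_P(X;Y)\big].$$
Here $P$ ranges over laws on $\{\pm1\}^2$ with means $x,y$, and $I_P$ is mutual information. Thus $\Phi_{Bethe}$ is the usual Bethe functional with the edge marginals optimized out. Its maximizers are the marginals of the optimal BP fixed points, and on a forest its maximum is the exact log partition function [YFW03].

We write $F=\max\Phi$. **Unless stated otherwise, every result below holds for both functionals.**

The Strong Exponential Time Hypothesis (SETH) [IP01] states that for every $c<1$ there is an $\omega$ such that $\omega$-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

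### 1.2 Our Results

Throughout, $\gamma\in(0,1)$ is an arbitrary fixed rational number, and $|I|$ is the bit length of the input model.

**Definition 1.1.** The class $\mathcal M_k$ consists of the models with $h=0$ in which exactly $k$ couplings equal $-\gamma$ and all others are rationals in $[0,\gamma]$. Such a model is *unweighted* if every nonzero coupling is $\pm\gamma$.

**Theorem 1.2.** *Given a model in $\mathcal M_1$, it is NP-hard to distinguish between the following cases:*

1. *every global maximizer of $\Phi$ has $|\frac1n\sum_i x_i|\ge0.99$;*
2. *every global maximizer of $\Phi$ has $|\frac1n\sum_i x_i|\le0.01$.*

*Moreover, unless $\mathrm P=\mathrm{NP}$, no algorithm computes $F$ to additive error $\epsilon$ on $\mathcal M_1$ in time $\mathrm{poly}(|I|,\log(1/\epsilon))$.*

**Theorem 1.3.** *Assume SETH, and fix $k\ge1$ and $0<\alpha<k/2$. No algorithm computes $F$ to additive error $\epsilon$ on $\mathcal M_k$ in time $\mathrm{poly}(|I|)\,\epsilon^{-\alpha}$, or even in time $2^{|I|^{o(1)}}\epsilon^{-\alpha}$.*

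For the Bethe functional, both theorems hold already for unweighted models. The next result shows that the coefficient $1/2$ is optimal.

**Theorem 1.4.** *Fix $k$. For models with all $|J_{ij}|,|h_i|\le1$ and at most $k$ negative couplings, $F$ can be computed to additive error $\epsilon$ in deterministic time $\mathrm{poly}(|I|)\,\epsilon^{-k/2-1-o(1)}$.*

So under SETH, the best exponent of $1/\epsilon$ lies in $[k/2,\,k/2+1]$ for every $k\ge 1$. We do not close the additive gap.

**Remark 1.5 (The approximation is harder than inference).** One can sample approximately from any model in $\mathcal M_1$ in polynomial time. Delete the negative edge $uu'$, sample from the remaining ferromagnet [JS93, RW99], and accept with probability $e^{-\gamma(1+X_uX_{u'})}\ge e^{-2\gamma}$. Hence the true value of $\mathbb E|\frac1n\sum_iX_i|$ is easy to estimate, while its variational counterpart is NP-hard to estimate.

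**Remark 1.6 (What survives).** Deleting the negative edges changes $F$ by at most $k\gamma$. The $\epsilon n$-accurate estimates of [Koe19] therefore extend to $\mathcal M_k$ with this extra error. The guarantees that fail are the two finer ones, for the maximizer and for high accuracy.

**Techniques:** With nonnegative couplings, $\Phi$ is supermodular, so its maximizers are closed under coordinatewise maximum. This prevents one from storing a free bit together with its negation. We show that one negative edge can enforce negation for arbitrarily many digits at once. The digits are packed with geometrically decreasing weights into two real numbers $A$ and $B$, which act as fields on the two ends of the edge. With suitable positive couplings among the digits, the edge forces $B=-A$ digit by digit.

Resolving $A$ to within $\Delta$ should require accuracy about $\Delta^2$, which is the source of the exponent $1/2$. To achieve this, the free energy must be almost constant along the line $B=-A$. We make it constant to any prescribed order by adding a constant number of auxiliary spins.

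### 1.3 Related Work

Jain, Koehler and Mossel [JKM18] proved that the mean-field free energy of general Ising models is NP-hard to approximate. Sampling is hard when $J$ has one large negative eigenvalue [KLR22], and also when many weak antiferromagnetic edges are present [GKK24]. These reductions use an unbounded number of negative couplings. We know of no earlier lower bound of the kind in Theorem 1.2 or 1.3 with a bounded number of them.

For $J\ge0$ and arbitrary fields, discretization and minimum cuts give approximation schemes [KKL12, WJ13, WJ14, Koe19]. Theorem 1.4 is an adaptation of the second-derivative mesh of Weller and Jebara, included to show that Theorem 1.3 is nearly sharp.

Our reduction borrows three ideas.

- Packing many bits into one linear form, and cancelling its square against pairwise terms, comes from hardness proofs for low-rank non-convex programming [PV91, Mat96]. A related phenomenon is the exponential number of breakpoints of non-monotone parametric minimum cut [Car83].
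- Using a bistable subgraph as a spin is standard in the hardness of counting [Sly10, GKK24].
- The unary encoding of integer labels is from [Ish03, SF06].

## 2 The Gadgets

In this section we build a *counter*: a model with one negative edge whose near-optimal states store an arbitrary string together with its negation. We often use the fact that $\Phi$ is $1$-Lipschitz in each parameter $J_{ij}$ and $h_i$.

### 2.1 Freezing spins

**Lemma 2.1.** *For $\sigma\in\{\pm1\}$ we have $|\psi(J;x,y)-J\sigma y|\le|J|\,|x-\sigma|$. Also, with $c=(1-e^{-2\gamma})/2$,*
$$\psi(\gamma;x,y)\le\gamma-c(1-xy).$$

*Proof.* We have $Jxy\le\psi\le\max_P J\,\mathbb E_P[XY]$. Every $P$, including the product law, satisfies $|\mathbb E_P[XY]-\sigma y|\le\mathbb E|X-\sigma|=|x-\sigma|$. This proves the first claim.

The Gibbs variational principle, relative to the product law with means $x,y$, gives
$$\psi_{MF}\le\psi_{Bethe}\le\log(\cosh\gamma+xy\sinh\gamma)=\gamma+\log\big(1-c(1-xy)\big),$$
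which proves the second. ∎

A *partially frozen model* is a model in which designated coordinates are restricted to $\{\pm1\}$. The other coordinates are *free*. For an assignment $\sigma$ to the frozen coordinates, let $V(\sigma)$ be the maximum of $\Phi$ over the free ones. Frozen coordinates carry no entropy. By Lemma 2.1, an edge with a frozen endpoint contributes exactly $J_{ij}x_ix_j$ under either functional.

To obtain an ordinary model, we replace each frozen vertex $i$ by a clique $K_i$ on $s_i$ vertices with internal couplings $\gamma$. Each old edge at $i$ is attached to a vertex of $K_i$. It may also be split into several edges, at distinct vertices of $K_i$, with the same sign and the same total weight.

**Lemma 2.2.** *Consider a partially frozen model with $n_0$ vertices, zero field, and $W=\sum_{i<j}|J_{ij}|$. Let $0<\zeta\le1/2$, and suppose every $s_i\ge C_\gamma(W+\log(n_0/\zeta))$ for a sufficiently large constant $C_\gamma$. With $E_0=\gamma\sum_i\binom{s_i}2$, the new model satisfies*
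$$0\le F-E_0-\max V\le\zeta.$$
*Furthermore, for each of its global maximizers $x$ there is a $\sigma$ with*
$$V(\sigma)\ge\max V-\zeta,\qquad\sum_i\sum_{a\in K_i}|x_a-\sigma_i|\le\zeta.$$

*Proof.* Making $x$ equal to $\sigma_i$ on each $K_i$ shows that $F\ge E_0+\max V$.

Conversely, fix any $x$. Choose $\sigma_i$ so that $\sigma_i\sum_{a\in K_i}x_a\ge0$, and let $\pi_a=|x_a-\sigma_i|/2$ for $a\in K_i$. Then $\sum_{a\in K_i}\pi_a\le s_i/2$, so within $K_i$,
$$\sum_{a<a'}(1-x_ax_{a'})=2\sum_a\pi_a\sum_{a'\ne a}(1-\pi_{a'})\ge(s_i-2)\sum_a\pi_a.$$
Apply the second part of Lemma 2.1 to the clique edges and the first part to the other edges at clique vertices. This gives
$$\Phi(x)\le E_0+V(\sigma)+\sum_i\sum_{a\in K_i}\Big[H(x_a)-\big(c(s_i-2)-2W\big)\pi_a\Big].$$
For large $C_\gamma$ we have $c(s_i-2)-2W\ge cs_i/2+2$ and $s_ie^{-cs_i/2}\le\zeta/n_0$. Since $H(x_a)$ is the binary entropy of $\pi_a$, we also have $H(x_a)-t\pi_a\le\log(1+e^{-t})\le e^{-t}$ for every $t$. Taking $t=cs_i/2$ yields
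$$\Phi(x)\le E_0+V(\sigma)+\zeta-\sum_i\sum_{a\in K_i}|x_a-\sigma_i|.$$
Together with the lower bound on $F$, this proves all the claims. ∎

### 2.2 Flattening the response of a negative edge

Let $G(h,h')$ be the value of $F$ for two spins with coupling $-\gamma$ and fields $h,h'$. For an isolated spin with field $h$, the value is $f(h):=\log(2\cosh h)$.

**Lemma 2.3.** *The function $G$ is real analytic, its Hessian is positive definite, and $\partial_h\partial_{h'}G<0$. It satisfies $G(h,h')=G(h',h)=G(-h,-h')$, and*
$$g_0:=G(1,-1)-G(1,1)>0.$$

*Proof.* The symmetries are immediate. In the Bethe case, $G$ is the exact log partition function. Its Hessian is then the covariance matrix of two negatively correlated spins whose joint law has full support.

In the mean-field case, the objective has Hessian $-M$, where
$$M=\begin{pmatrix}(1-x^2)^{-1}&\gamma\\ \gamma&(1-y^2)^{-1}\end{pmatrix}\succ0.$$
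The maximizer is therefore unique, and it is interior. By the implicit function theorem it is analytic in the fields, and $\nabla^2G=M^{-1}$ has negative off-diagonal entries.

In both cases, $2g_0=-\iint_{[-1,1]^2}\partial_h\partial_{h'}G>0$. ∎

Next we show that isolated spins can produce any prescribed higher-order Taylor coefficients.

**Lemma 2.4.** *For every $p\ge4$ and all reals $t_3,\dots,t_{p-1}$, there is a finite list of pairs $(h_j,\lambda_j)$ with $\lambda_j\ge0$ such that $R(A)=\sum_jf(h_j+\lambda_jA)$ satisfies $R^{(r)}(0)=t_r$ for $3\le r<p$.*

*Proof.* Let $v(h)=(f^{(r)}(h))_{3\le r<p}$. Each $f^{(r)}$ is an integer polynomial of degree exactly $r$ in $\tanh h$. We claim that the convex cone generated by the vectors $v(h)$ with $\tanh h\in\mathbb Q$ is all of $\mathbb R^{p-3}$.

Otherwise the cone lies in a closed half-space. By continuity, some $\theta\ne0$ then has $\theta\cdot v(h)\ge0$ for all real $h$. But $f''$ and all its derivatives vanish at $\pm\infty$, so $\int_{\mathbb R}\theta\cdot v(h)\,dh=0$. Hence $\theta\cdot v\equiv0$, which is impossible for polynomials of distinct degrees.

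The generators are rational, so each signed basis vector $\pm e_r$ is a nonnegative rational combination of them. For each $r$ with $t_r\ne0$, clearing denominators gives a finite multiset of fields with $\sum v(h)=\mathrm{sgn}(t_r)\,m_re_r$, where $m_r$ is a positive integer. Give all of these fields the slope $\lambda=(|t_r|/m_r)^{1/r}$. They contribute $t_r$ to $R^{(r)}(0)$ and zero at the other orders in $\{3,\dots,p-1\}$. Take the union of these lists over $r$. ∎

**Lemma 2.5.** *For every $p\ge4$, there are a function $R$ of the form in Lemma 2.4 and constants $c_0,c_1$ and $C>C'>0$ with the following property. For all sufficiently small $\delta$ and all $|A|,|B|\le\delta$, the function*
$$\Psi(A,B):=G(1+A,-1+B)+R(A)+R(-B)+CAB-c_1(A-B)-c_0$$
*satisfies*
$$\Psi(A,-A)=O(\delta^p),\qquad\Psi(A,B)\le\tfrac{C'}2(A+B)^2+O(\delta^p).$$
*Here $c_0=G(1,-1)+2\sum_jf(h_j)$, and the implied constants depend only on $\gamma$ and $p$.*

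*Proof.* Use Lemma 2.4 to choose $R$ so that the derivatives of $G(1+A,-1-A)+2R(A)$ of orders $3,\dots,p-1$ vanish at $A=0$.

The function $G(1+A,-1+B)+R(A)+R(-B)$ is invariant under $(A,B)\mapsto(-B,-A)$. Its second-order Taylor polynomial therefore has the form
$$c_0+c_1(A-B)+\kappa(A^2+B^2)-\chi AB.$$
By Lemma 2.3 and the convexity of $R$, we have $\kappa>0$ and $\chi=-\partial_h\partial_{h'}G(1,-1)>0$. Set
$$C=2\kappa+\chi,\qquad C'=2\kappa+\chi/2.$$
The second-order Taylor polynomial of $\Psi$ is then $\kappa(A+B)^2$. With the choice of $R$, this gives $\Psi(A,-A)=O(|A|^p)$.

In the coordinates $S=A+B$ and $D=(A-B)/2$, the function $\Psi$ is even in $S$, so $\partial_S\Psi=0$ on the line $S=0$. Also $\partial_S^2\Psi=2\kappa+O(\delta)\le C'$ on $[-\delta,\delta]^2$. Taylor's theorem in $S$ finishes the proof. ∎

The strict inequality $C>C'$ is what the negative edge provides.

For fixed $\gamma$ and $p$, the constants $h_j,\lambda_j,c_0,c_1,C$ can be computed to $t$ bits in time $\mathrm{poly}(t)$. Indeed, the rational numbers $\tanh h_j$ and the integers $m_r$ are fixed finite data. In the Bethe case $G$ is explicit. In the mean-field case, $G$ and its derivatives are explicit functions of the maximizer, which is the fixed point of a $\gamma$-contraction.

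### 2.3 The counter

We describe frozen spins by bits $z=(1+\sigma)/2$, and we allow a known additive constant in $\Phi$. Consider a product of two distinct bits, or of a bit and a free coordinate. If its coefficient is nonnegative, it expands into a nonnegative coupling, fields, and a constant.

Fix an integer $q\ge2$. A *digit* consists of bits $z_1,\dots,z_{q-1}$ and has value $d=\sum_iz_i$. It is *well formed* if $z_1\ge\dots\ge z_{q-1}$. On well-formed digits, every function of $d$ is affine in the bits:
$$\phi(d)=\phi(0)+\sum_i\big(\phi(i)-\phi(i-1)\big)z_i.\tag{1}$$
The coefficients of the bits are nonnegative when $\phi$ is nondecreasing. A *negative digit* is defined in the same way, but has value $d'=\sum_iz_i-(q-1)\in\{-(q-1),\dots,0\}$.

Fix $p$ and take the data of Lemma 2.5. Choose an integer $\beta\ge2$, independent of $q$, such that
$$\mu:=\tfrac12\big(C-C'(1+1/\beta)^2\big)>0.$$
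Let $b=\beta q$ and $a_l=\delta b^{-l}$. A *counter* has digits $d_1,\dots,d_L$ and negative digits $d'_1,\dots,d'_L$. Put
$$A=\sum_la_ld_l,\qquad B=\sum_la_ld'_l,$$
so that $|A|,|B|\le\delta$. The counter has three further parts:

- two free spins, joined by a coupling $-\gamma$, which feel the fields $1+A$ and $-1+B$;
- for each $j$, two free spins which feel the fields $h_j+\lambda_jA$ and $-h_j+\lambda_jB$;
- the following terms among the bits, with the squares written in the affine form (1):
$$C\sum_{l\ne l'}a_la_{l'}d_ld'_{l'}-\frac C2\sum_la_l^2\big(d_l^2+d_l'^2\big)-c_1(A-B).$$

Every coupling is nonnegative except for the single edge of weight $-\gamma$. Call a state of the bits *matched* if all digits are well formed and $d'_l=-d_l$ for all $l$.

**Lemma 2.6.** *Every matched state of a counter has $V=c_0+O(\delta^p)$. Every unmatched state with well-formed digits has $V\le c_0+O(\delta^p)-\mu a_L^2$.*

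*Proof.* Let $t_l=d_l+d'_l$. Maximizing over the free spins, and using that $f$ is even, we get for well-formed states
$$V=c_0+\Psi(A,B)-\frac C2\sum_la_l^2t_l^2.$$
In a matched state $B=-A$, so Lemma 2.5 gives the first claim.

Otherwise, let $l$ be the first index with $t_l\ne0$. All the $t_{l'}$ are integers of absolute value at most $q-1$, so
$$|A+B|\le a_l|t_l|+a_l\frac{q-1}{b-1}\le a_l|t_l|(1+1/\beta).$$
By Lemma 2.5, $V\le c_0+O(\delta^p)-\mu a_l^2t_l^2$. Finally, $a_l^2t_l^2\ge a_L^2$. ∎

## 3 Proof of the Lower Bounds

In this section we store a truth assignment in $k$ counters and test it using only nonnegative couplings. Both lower bounds follow from one reduction.

**Theorem 3.1.** *Fix $k\ge1$, $\omega\ge3$ and $\xi>0$. Given an $\omega$-CNF formula on $N$ variables, with $N$ sufficiently large, one can compute in polynomial time a model in $\mathcal M_k$ and rationals $\Theta$ and $\eta\ge2^{-(2/k+\xi)N}$ such that*
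$$\big|F-\Theta-\eta\,\mathbf 1[\text{the formula is satisfiable}]\big|\le\eta/10.$$
*The model is in case 1 of Theorem 1.2 if the formula is satisfiable, and in case 2 otherwise. For the Bethe functional, the model can be taken unweighted.*

*Proof.* We may assume that the formula has $m$ distinct clauses, with $1\le m=O(N^\omega)$. Asymptotic notation refers to $N\to\infty$, with $\gamma,k,\omega,\xi$ fixed.

**Step 1: parameters.** Choose $p$ large, which fixes $\beta$. Then choose $q=2^w$ large, so that
$$\frac2k\Big(1+\frac3{p-2}\Big)\Big(1+\frac{\log_2\beta}w\Big)<\frac2k+\xi.\tag{2}$$
Set
$$L=\Big\lceil\frac N{kw}\Big\rceil,\qquad\delta=b^{-\lceil3L/(p-2)\rceil},\qquad\eta=\frac{a_L^2}{mN}.$$
Since $\delta^{p-2}\le b^{-3L}$, we have $\delta^p\le a_L^2b^{-L}=o(\eta)$. Also $1/\eta=O(mN)\,b^{2L(1+3/(p-2))}$, so (2) gives $\eta\ge2^{-(2/k+\xi)N}$.

Take $k$ disjoint counters. For each digit of either kind, add the penalty
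$$-\sqrt\delta\,\sum_iz_{i+1}(1-z_i).$$
The penalty has nonnegative couplings. It is zero on a well-formed digit and at most $-\sqrt\delta$ otherwise.

**Step 2: the formula.** The $kL$ digits $d$ have $kLw\ge N$ binary places in total. Assign a different place to each variable. A literal $\ell$ then has truth value $\phi_\ell(d)\in\{0,1\}$, a function of one digit $d$. If $d'$ is the negative digit paired with $d$, define
$$T_\ell=\big(\phi_\ell(d)+d\big)+d'.$$
The function $\phi_\ell(d)+d$ is nondecreasing, so (1) expresses $T_\ell$ as an affine function of the bits with nonnegative coefficients. In a matched state, $T_\ell$ is the truth value of $\ell$.

For each clause $\ell_1\vee\dots\vee\ell_r$, form the $r$ conjunctions $\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1}\wedge\ell_j$ for $1\le j\le r$. Exactly one of them is true if the clause is satisfied, and none is true otherwise. Introduce a frozen bit $y_\tau$ for each such conjunction $\tau$ of each clause, and one more frozen bit $y_0$. Add the term $\eta\,\Xi$, where
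$$\Xi=4\sum_\tau y_\tau\Big(\sum_{\ell\in\tau}T_\ell-|\tau|\Big)+y_0\Big(2\sum_\tau y_\tau-2m+1\Big).$$
All new couplings are nonnegative, and the coefficients of $\Xi$ have total absolute value $O(m)$.

Fix matched states of all counters, and maximize $\Xi$ over the bits $y_\tau$. If $y_0=0$, the maximum is $0$. If $y_0=1$, then setting $y_\tau=1$ gains $2$ when $\tau$ is true and loses at least $2$ when it is false. So in that case the maximum is $1$ if the stored assignment satisfies the formula, and at most $-1$ otherwise.

**Step 3: the optimal states.** There are three kinds of states.

- If all counters are matched, Lemma 2.6 gives $V=kc_0+\eta\,\Xi+o(\eta)$.
- If all digits are well formed but some counter is unmatched, the same lemma gives
$$V\le kc_0-\mu mN\eta+O(m\eta)\le kc_0-2\eta.$$
- Suppose some digit is not well formed. The negative edges and the constant fields $\pm1,\pm h_j$ on their own give the value $kc_0$. All other terms, apart from the penalties, have total size $O(\delta)$. Hence
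$$V\le kc_0+O(\delta)-\sqrt\delta\le kc_0-2\eta.$$

Every truth assignment is stored by some matched state. Writing $\mathrm{sat}\in\{0,1\}$ for the satisfiability of the formula, we conclude that
$$\max V=kc_0+\eta\cdot\mathrm{sat}+o(\eta),\qquad\max_{y_0\ne\mathrm{sat}}V\le\max V-\eta+o(\eta).\tag{3}$$

**Step 4: removing the fields.** Rewrite the model in terms of spins, and add two frozen vertices $v_+$ and $v_-$. Replace each positive field $h_i$ by a coupling $h_i$ to $v_+$. Replace each negative field $h_i$ by a coupling $|h_i|$ to $v_-$. The new model has zero field and no new negative edges.

By the global sign symmetry, we may assume $\sigma_{v_+}=1$. If $\sigma_{v_-}=-1$, we recover the previous model. If $\sigma_{v_-}=1$, every field is replaced by its absolute value. Apart from the negative edges and the constant fields $\pm1,\pm h_j$, the parameters have total size $O(N\sqrt\delta)=o(1)$. So in this case
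$$V=k\Big(G(1,1)+2\sum_jf(h_j)\Big)+o(1)=kc_0-kg_0+o(1).$$
By Lemma 2.3, this is below $\max V$ by a positive constant. Hence (3) still holds for states normalized to have $\sigma_{v_+}=1$.

**Step 5: rational or unweighted couplings.** Round the positive couplings to nonnegative rationals with $O(N)$ bits and total error $o(\eta)$. This preserves (3). Every positive coupling has size $O(1)$ and at least one frozen endpoint.

In the Bethe case, we further replace each positive edge by parallel paths. Each path has length at least $2$, couplings $\gamma$, and free interior vertices. The free vertices still induce a forest, so $V(\sigma)$ is an exact log partition function. Summing out the interior of a path of length $r$ gives a known additive constant and an effective coupling
$$w_r=\tanh^{-1}(\tanh^r\gamma).$$
The numbers $w_r$ decay geometrically, and $w_r/w_{r+1}$ is bounded. Greedy expansion therefore approximates any coupling of size $O(1)$ to within $2^{-t}$, using $O(1)$ paths of each length up to $O(t)$. A suitable $t=O(N)$ makes the total error $o(\eta)$, so (3) is preserved up to a known constant.

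**Step 6: unfreezing.** Apply Lemma 2.2 with $\zeta=\eta/100$ and cliques of polynomial size. Split any coupling larger than $\gamma$ into equal parts of size at most $\gamma$; in the unweighted case there are none. Give the cliques of $v_+$ and $y_0$ the same size, equal to $1000$ times the number of all other vertices. The resulting model lies in $\mathcal M_k$.

Let $\Theta$ be a rational approximation, to within $\eta/100$, of $E_0+kc_0$ corrected by the known additive constants. Then (3) and Lemma 2.2 give the estimate on $F$.

Finally, let $x$ be a global maximizer, and take $\sigma$ from Lemma 2.2. By (3), the spins of $v_+$ and $y_0$ in $\sigma$ agree exactly when the formula is satisfiable. Their two cliques have equal size and together contain a $2000/2001$ fraction of the vertices. On these cliques, $x$ is within $\ell_1$ distance $\zeta$ of $\sigma$. This proves the claim about the magnetization. ∎

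*Proof of Theorem 1.2.* Apply Theorem 3.1 with $k=1$, $\omega=3$ and $\xi=1$. The first claim is immediate. An estimate of $F$ with error $\epsilon=\eta/4$ also decides satisfiability, and $\log(1/\epsilon)=O(N)$. ∎

*Proof of Theorem 1.3.* Choose $\xi>0$ with $c:=\alpha(2/k+\xi)<1$. For any fixed $\omega$, apply Theorem 3.1 and run the supposed algorithm with $\epsilon=\eta/4$. Since $|I|=\mathrm{poly}(N)$, this decides $\omega$-SAT in time $2^{cN+o(N)}$. The constant $c$ does not depend on $\omega$, contradicting SETH. ∎

## 4 A Nearly Matching Algorithm

In this section we prove Theorem 1.4. Assume that all $|J_{ij}|,|h_i|\le1$ and that $\epsilon\le1$. The derivatives of the Bethe edge term are known [WT01, WJ13]; we derive the bounds that we need.

**Lemma 4.1.** *Let $|J|\le1$ and $D=\mathrm{diag}(1-x^2,1-y^2)$. On $(-1,1)^2$ we have $|\partial_x\psi|\le1$ and $\nabla^2\psi\succeq-4D^{-1}$. If $J\ge0$, then $\partial_x\partial_y\psi\ge0$.*

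*Proof.* The mean-field case is immediate. In the Bethe case, the optimal law has the form $P\propto\exp(JXY+\lambda X+\lambda'Y)$. By Legendre duality, $\psi+H(x)+H(y)$ has gradient $-(\lambda,\lambda')$ and Hessian $-\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of $P$. Therefore
$$\partial_x\psi=\tanh^{-1}x-\lambda=\tanh^{-1}(\tanh J\tanh\lambda'),\qquad\nabla^2\psi=D^{-1}-\Sigma^{-1}.$$
The first formula gives $|\partial_x\psi|\le|J|$.

Put $r=\sqrt{P_{++}P_{--}}$ and $s=\sqrt{P_{+-}P_{-+}}$, so that $r/s=e^{2J}$. The covariance is $4(r^2-s^2)$. By Cauchy–Schwarz, each variance is at least $4(r+s)^2$. So the correlation $\rho$ has the sign of $J$, and $|\rho|\le|r-s|/(r+s)=\tanh|J|$. The mixed derivative of $\psi$ has the sign of $\rho$, and $\Sigma^{-1}\preceq(1-|\rho|)^{-1}D^{-1}\preceq5D^{-1}$. ∎

**Lemma 4.2.** *Let $\Delta=\sqrt\epsilon/(6n)$ and $\mathcal G=\{\tanh(j\Delta):j\in\mathbb Z,\ |j\Delta|\le n+1\}$. Then $\max_{x\in\mathcal G^n}\Phi(x)\ge F-\epsilon/2$.*

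*Proof.* By Lemma 4.1, the terms of $\Phi$ other than $H(x_i)$ are together $n$-Lipschitz in $x_i$. Since $H'=-\tanh^{-1}$, a maximizer $x^*$ satisfies $|\tanh^{-1}x_i^*|\le n$. In particular $\nabla\Phi(x^*)=0$.

Choose $x\in\mathcal G^n$ with $|\tanh^{-1}x_i-\tanh^{-1}x^*_i|\le\Delta$ for all $i$. As $y$ moves along the segment from $x^*$ to $x$, the quantity $1-y_i^2$ varies by a factor of at most $e^2$. Hence $|x_i-x_i^*|\le\Delta\min\{1,e^2(1-y_i^2)\}$ at every such $y$.

Lemma 4.1 gives $\nabla^2\Phi(y)\succeq-4n\,\mathrm{diag}\big((1-y_i^2)^{-1}\big)$. By Taylor's theorem,
$$F-\Phi(x)\le2e^2n^2\Delta^2\le\epsilon/2.\qquad∎$$

*Proof of Theorem 1.4.* Let $Q=|\mathcal G|=O(n^2/\sqrt\epsilon)$. Select one endpoint of each negative edge, and enumerate the at most $Q^k$ assignments of grid values to the selected vertices.

For each assignment, the remaining pairwise terms are supermodular by Lemma 4.1. Encode each remaining coordinate as a digit with $Q$ values. Applying (1) in both variables writes each pairwise term as a quadratic polynomial in the bits. Its quadratic coefficients are mixed second differences, so they are nonnegative. With sufficiently large penalties for ill-formed digits, the maximization becomes a minimum cut problem with $O(n^2Q^2)$ arcs [SF06].

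The coefficients can be evaluated efficiently; in the Bethe case this amounts to solving a quadratic equation [WT01]. Round them with total error at most $\epsilon/2$, keeping the quadratic ones nonnegative. After scaling, the capacities are integers bounded by $\mathrm{poly}(nQ)$.

Maximum flow with $m$ arcs and polynomially bounded integer capacities can be computed in deterministic time $m^{1+o(1)}$ [vdB+23]. The total time is therefore
$$\mathrm{poly}(|I|)\,Q^k(nQ)^{2+o(1)}=\mathrm{poly}(|I|)\,\epsilon^{-k/2-1-o(1)}.$$
By Lemma 4.2, the best value found is within $\epsilon$ of $F$. ∎
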